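\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathbb{S}_n}
\newcommand{\IG}{\mathfrak{I}}
\newcommand{\DM}{\mathfrak{D}}
\newcommand{\Tm}{T_{\max}}
\newcommand{\fa}{\mathbf{a}}
\newcommand{\fc}{\mathbf{c}}
\newcommand{\fu}{\mathbf{u}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Identification for Arbitrarily Varying Inverse Gaussian and Diffusive Timing Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the deterministic identification capacity of the inverse Gaussian (IG) timing channel when the propagation parameters of each molecule are known only up to a tolerance. The $n$ molecules are distinguishable, release times obey a peak constraint, and errors are measured in the worst case over all parameter sequences. If the mean and the shape parameter have tolerances $n^{-\alpha+o(1)}$ and $n^{-\beta+o(1)}$, the capacity on the scale $2^{(n\log n)R}$ is $\min\{1/2,\,\beta+\max\{\alpha,\beta\}\}$, with a strong converse. For fixed tolerances, an uncertain flow velocity alone, or an uncertain diffusion coefficient alone, leaves the capacity at $1/2$. The two together, or an uncertain distance, reduce the optimal log codebook size to $n\log\log n+O(n)$. We also treat diffusion in free space of any dimension, with any bounded smooth steady flow and any absorbing receiver with nonempty interior. There, a release-point tolerance $n^{-\gamma+o(1)}$ gives capacity $\min\{1/2,2\gamma\}$, and a fixed positive tolerance again gives $n\log\log n+O(n)$.
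\end{abstract}

\section{Introduction}

A receiver in Shannon's transmission problem \cite{S48} has to name the message that was sent. A receiver in the identification problem of Ahlswede and Dueck \cite{AD89} holds one candidate and has to confirm or reject it. For channels with continuous inputs, this easier task allows deterministic codebooks of size $2^{(n\log n)R}$ \cite{SPBD22,CDBW25}. The gain comes from precision. A test pools the evidence of $n$ symbols, so it can detect input differences as small as a negative power of $n$.

The best constant $R$ is now known for several fixed channels. Building on \cite{Galaxy}, Colomer, Deppe, Boche and Winter proved that it is $1/2$ for the Gaussian channel \cite{CDBW26a}; see \cite{HB26} for correlated noise. They then achieved $1/2$ on every memoryless channel whose output laws contain a continuous curve \cite{CDBW26b}. Fading without channel state information is studied in \cite{Li22,VDB24}. Ahlswede and Cai \cite{AC99} considered deterministic identification when the channel varies arbitrarily from symbol to symbol, for finite alphabets and hence on the exponential scale.

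In molecular communication (MC), the inverse Gaussian (IG) channel describes the arrival time of a molecule that drifts and diffuses to an absorbing plane \cite{SEA12}. Salariseddigh and Deppe \cite{SD26} introduced identification over this channel and placed its capacity between $1/4$ and $3/2$. The lower bound improves to $1/2$ by \cite{CDBW26b}, and a routine two-point argument gives the matching converse. These results take all $n$ molecules to have exactly the same delay law. However, each molecule carries its own chemical tag and leaves a transmitter of nonzero size. The authors of \cite{SD26} name sensitivity to drift and diffusion as an obstacle to robust code design. Since super-exponential growth rests on precision, it is natural to ask how much of it survives.

We answer this question under the worst-case criterion of \cite{AC99}. Theorem~\ref{Th.IG} gives the capacity for all power-law tolerances on the two IG parameters. For fixed tolerances on the physical parameters, the outcome is as follows, whatever the size of the nonzero tolerances.
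\begin{center}
\begin{tabular}{l|l}
Uncertain for each molecule & Optimal $\log M_n$\\\hline
flow velocity only & $(\frac12+o(1))\,n\log n$\\
diffusion coefficient only & $(\frac12+o(1))\,n\log n$\\
flow velocity and diffusion coefficient & $n\log\log n+O(n)$\\
distance, with or without the others & $n\log\log n+O(n)$
\end{tabular}
\end{center}
Theorem~\ref{Th.Medium} shows that the effect of an uncertain release point is the same for a large class of flows and receiver shapes, for which the delay need not be IG. The scale $n\log\log n$ has appeared before, in a zero-dimensional example of \cite{CDBW25}. Here it arises from the physics of diffusion. We are not aware of an earlier capacity result on either super-exponential scale for arbitrarily varying timing channels.

The proofs rest on three ideas. First, a late release can be disguised as a random change of parameters. For the release point this is the Markov property, and for the IG parameters it follows from an exact identity for Gaussian mixtures. Second, no change of parameters makes a molecule arrive before it is released. The fastest of $n$ molecules needs time of order $1/\log n$ \cite{WSL83}, \cite[Lem.~3]{SD26}, and this resolution always remains available. Third, the layered codes of \cite{CDBW26a,CDBW26b} rely on cancellation in linear statistics, which unknown symbol gains destroy. We replace these by multilinear statistics in which all symbols of a short block share one gain.

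\subsection{Notations}
We write $\log$ and $\ln$ for the binary and natural logarithms, $\|\cdot\|$ for the Euclidean norm and $d_{\rm TV}$ for total variation distance. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. A bounded sequence $\Delta=\Delta(n)\ge0$ has \emph{exponent} $\gamma\in[0,\infty]$ if $-\log\Delta/\log n\to\gamma$. Thus a positive constant has exponent $0$, and the zero sequence has exponent $\infty$.

\subsection{Organization}
Section~\ref{Sec.Model} defines the channels and codes. Section~\ref{Sec.Res} states and proves the capacity theorems, with four lemmas deferred to the appendices. Section~\ref{Sec.Con} discusses their scope.

\section{Problem Setup, Model, and Preliminaries}
\label{Sec.Model}

As in \cite{SD26}, molecule $t\in\{1,\dots,n\}$ is released at time $x_t\in[0,\Tm]$, with $\Tm>0$ fixed. The receiver can tell the molecules apart and observes
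\[
Y_t=x_t+Z_t .
\]
Molecule $t$ has a \emph{state} $s_t$ in a known set $\Sn$, and neither terminal knows the states. Given the states, the delays are independent and $Z_t$ has a law determined by $s_t$. We write $\Pr_s$ and $\E_s$ for a single delay $Z$ in state $s$.

\subsection{IG Channel with Tolerances}
For distance $d$, velocity $v>0$ and variance parameter $\sigma^2$ (twice the diffusion coefficient), the delay is IG with mean $\mu=d/v$ and shape $\lambda=d^2/\sigma^2$. Its density is
\begin{equation}
\label{Eq.Density}
f_{\mu,\lambda}(z)=A\,z^{-3/2}e^{-\nu z-b/z},\qquad
b=\frac\lambda2,\quad \nu=\frac{\lambda}{2\mu^2},\quad A=\sqrt{\frac{\lambda}{2\pi}}\,e^{\lambda/\mu},
\end{equation}
for $z>0$. The channel $\IG$ has the state sets
\[
\Sn=\{(\mu,\lambda):|\mu-\mu_0|\le\Delta_\mu,\ |\lambda-\lambda_0|\le\Delta_\lambda\}.
\]
The center $(\mu_0,\lambda_0)$ is fixed. The tolerances may depend on $n$, but all $\Sn$ lie in one compact subset of $(0,\infty)^2$. Uniformly on that subset,
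\begin{equation}
\label{Eq.Tail}
\Pr\nolimits_s(Z<\delta)=\exp\big(-(\lambda/2+o(1))/\delta\big),\qquad\delta\to0 .
\end{equation}
Indeed, the density increases near $0$, so this probability lies between $\delta^2f_{\mu,\lambda}(\delta-\delta^2)$ and $\delta f_{\mu,\lambda}(\delta)$.

\subsection{General Diffusive Media}
In the channel $\DM$, a molecule in state $s\in\R^k$ moves according to
\[
dS_r=v(S_r)\,dr+\sigma\,dW_r,\qquad S_0=s,
\]
where $W$ is a standard Brownian motion in $\R^k$. The flow $v$ is $C^2$, and $v$ and its first two derivatives are bounded. We rescale space so that $\sigma=1$. The receiver is a closed set $\mathcal R$ with nonempty interior, and $Z\in(0,\infty]$ is its first hitting time. The state set $\Sn$ is the closed ball of radius $\Delta=\Delta(n)$ around a fixed point $s_0$, where $\sup_n\Delta<\operatorname{dist}(s_0,\mathcal R)$.

Since $\|S_r-s-W_r\|\le r\sup\|v\|$, the Gaussian maximal inequality gives
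\begin{equation}
\label{Eq.Exit}
\Pr\Big(\sup_{r\le\delta}\|S_r-s\|>\varrho\Big)\le 2k\,e^{-\varrho^2/(8k\delta)}
\qquad\text{if }\ \delta\sup\|v\|\le\varrho/2 .
\end{equation}
Likewise, for small $\delta$ we have $Z<\delta$ whenever $s+W_{\delta/2}$ falls in a fixed closed ball inside the interior of $\mathcal R$. Hence there is a constant $b>0$ such that
\begin{equation}
\label{Eq.Hit}
\Pr\nolimits_s(Z<\delta)\ge e^{-b/\delta}\qquad\text{for all small $\delta$, all $n$ and all }s\in\Sn .
\end{equation}
The IG law is the case $k=1$, $s=0$, $\mathcal R=[d,\infty)$ with constant $v>0$.

\subsection{Identification Coding}
\begin{definition}[Identification Code]
An $(n,M,e_1,e_2)$-code consists of codewords $\fc_1,\dots,\fc_M\in[0,\Tm]^n$ and measurable decoding sets $\mathbb D_1,\dots,\mathbb D_M$ such that, for all $i\ne j$ and all $\mathbf s\in\Sn^n$,
\[
\Pr(\mathbf Y\notin\mathbb D_i\mid\fc_i,\mathbf s)\le e_1,\qquad
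\Pr(\mathbf Y\in\mathbb D_i\mid\fc_j,\mathbf s)\le e_2 .
\]
These are the type I and type II errors. The largest such $M$ is $M_n^*=M_n^*(e_1,e_2)$.
\end{definition}

\begin{definition}[Identification Capacity]
The capacity is
\[
\mathbb C_{\rm I}=\inf_{e_1,e_2>0}\ \liminf_{n\to\infty}\frac{\log M^*_n(e_1,e_2)}{n\log n}.
\]
\end{definition}

\section{Identification Capacity under Parameter Uncertainty}
\label{Sec.Res}

\subsection{Main Results}
In Theorems~\ref{Th.IG} and~\ref{Th.Medium} and Corollary~\ref{Cor}, the numbers $e_1,e_2>0$ are arbitrary subject to $e_1+e_2<1$. The statements therefore include strong converses.

\begin{theorem}
\label{Th.IG}
Consider the IG channel $\IG$.
\begin{enumerate}
\item[(a)] If $\Delta_\mu$ and $\Delta_\lambda$ have exponents $\alpha,\beta\in[0,\infty]$, then
\[
\mathbb C_{\rm I}(\IG)=\lim_{n\to\infty}\frac{\log M_n^*}{n\log n}=\min\Big\{\frac12,\ \beta+\max\{\alpha,\beta\}\Big\}.
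\]
\item[(b)] If $\Delta_\mu,\Delta_\lambda>0$ are fixed, then $\log M_n^*=n\log\log n+O(n)$.
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{Th.Medium}
Consider the diffusive channel $\DM$.
\begin{enumerate}
\item[(a)] If $\Delta$ has exponent $\gamma\in[0,\infty]$, then
\[
\mathbb C_{\rm I}(\DM)=\lim_{n\to\infty}\frac{\log M_n^*}{n\log n}=\min\Big\{\frac12,\ 2\gamma\Big\}.
\]
\item[(b)] If $\Delta>0$ is fixed, then $\log M_n^*=n\log\log n+O(n)$.
\end{enumerate}
\end{theorem}

The codes behind both parts (b) never miss the true message. For the IG channel we can determine the size of such codes more exactly.

\begin{theorem}
\label{Th.Zero}
For $\IG$ with fixed $\Delta_\mu,\Delta_\lambda\ge0$ and any $0<e_2<1$,
\[
M_n^*(0,e_2)^{1/n}\sim\frac{2\Tm}{\lambda_0+\Delta_\lambda}\,\ln n .
\]
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{Th.IG}--\ref{Th.Zero}]
Parts (a) follow from Propositions~\ref{Pr.Ach}(i) and~\ref{Pr.Con}(i) below. Parts (b) follow from Propositions~\ref{Pr.Ach}(ii) and~\ref{Pr.Con}(i), because $M_n^*(e_1,e_2)\ge M_n^*(0,e_2)$. Theorem~\ref{Th.Zero} follows from Propositions~\ref{Pr.Ach}(ii) and~\ref{Pr.Con}(ii).
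\end{proof}

\begin{proposition}[Achievability]
\label{Pr.Ach}
(i) In the settings of Theorems~\ref{Th.IG}(a) and~\ref{Th.Medium}(a), the lower limit of $\log M_n^*/(n\log n)$ is at least the stated value.

(ii) For fixed tolerances and $0<e_2<1$, the lower limit of $M_n^*(0,e_2)^{1/n}/\ln n$ is at least $2\Tm/(\lambda_0+\Delta_\lambda)$ for $\IG$, and is positive for $\DM$.
\end{proposition}

\begin{proposition}[Converse]
\label{Pr.Con}
(i) Let $e_1+e_2<1$. For any tolerance sequences and all large $n$, with $1/0=\infty$,
\[
(M_n^*)^{1/n}\le C\ln n\cdot\min\{\sqrt n,\,1/\Theta_n\},\qquad
\Theta_n=\begin{cases}\Delta_\lambda\min\{\Delta_\mu,\Delta_\lambda\}&\text{for }\IG,\\ \Delta^2&\text{for }\DM.\end{cases}
\]

(ii) In the setting of Theorem~\ref{Th.Zero}, the upper limit of $M_n^*(0,e_2)^{1/n}/\ln n$ is at most $2\Tm/(\lambda_0+\Delta_\lambda)$.
\end{proposition}

The propositions are proved in the next two subsections. We first deduce the table of the introduction.

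\begin{corollary}
\label{Cor}
Let the state $(d,v,\sigma)$ of an IG delay range over a fixed product of three compact intervals in $(0,\infty)$. If the interval for $d$ and at least one of the other two are single points, then $\log M_n^*\sim\frac12n\log n$. In all other cases, $\log M_n^*=n\log\log n+O(n)$.
\end{corollary}
\begin{proof}
In the first case $\mu$ or $\lambda$ is known, and Theorem~\ref{Th.IG}(a) applies with $\alpha=\infty$ or $\beta=\infty$. Otherwise, the set of possible $(\mu,\lambda)$ lies in a compact rectangle, so Theorem~\ref{Th.IG}(b) gives the lower bound. If $d$ varies, the upper bound follows from Theorem~\ref{Th.Medium}(b). If $v$ and $\sigma$ both vary, the set contains a nondegenerate rectangle, and the upper bound follows from Theorem~\ref{Th.IG}(b).
\end{proof}

\subsection{Achievability (Lower Bound)}

We first need a statistic that responds to a time shift and hardly responds to the state. Call $\rho\in(0,1/2)$ \emph{admissible} if there are functions $\psi=\psi_n\in C^2(\R)$ and numbers $1\le B=n^{o(1)}$ such that, for large $n$ and all $s\in\Sn$,
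\begin{equation}
\label{Eq.Adm}
|\psi|,|\psi'|,|\psi''|\le B,\qquad |\E_s\psi(Z)|\le n^{-\rho},\qquad \E_s\psi'(Z)\ge1 .
\end{equation}
For a molecule that never arrives we set $\psi(\infty)=\psi'(\infty)=0$. The \emph{gain} $\E_s\psi'(Z)$ is allowed to depend on $s$.

\begin{lemma}[Statistic for the IG Channel]
\label{Lem.StatIG}
In the setting of Theorem~\ref{Th.IG}(a), every positive $\rho<\min\{1/2,\beta+\max\{\alpha,\beta\}\}$ is admissible.
\end{lemma}

\begin{lemma}[Statistic for a General Medium]
\label{Lem.StatD}
In the setting of Theorem~\ref{Th.Medium}(a), every positive $\rho<\min\{1/2,2\gamma\}$ is admissible.
\end{lemma}

The proofs are in Appendices~\ref{App.StatIG} and~\ref{App.StatD}. For Proposition~\ref{Pr.Ach}(i), it remains to construct codes of rate arbitrarily close to any admissible $\rho$. We use one sphere per scale, an idea of \cite{Galaxy,CDBW26a}, but impose the spheres separately on each short block. They are selected by Behrend's pigeonhole argument \cite{B46}.

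We also use the following form of Gilbert's argument. Among words of length $m$ over at most $q$ letters, at most $(mq)^D$ lie within Hamming distance $D$ of a given word. Greedy coloring therefore gives
\begin{equation}
\label{Eq.Color}
\text{a partition into at most $(mq)^D$ classes, each of minimum distance at least $D$.}
\end{equation}

\textbf{Codebook Construction.}
Fix integers $J\ge1$ and $\ell>J+1$. Let $Q$ be the largest even integer not exceeding $n^{\rho/(J+3)}$, and put
\[
\epsilon=n^{-\rho}\le Q^{-J-3},\qquad h=Q^{-J-1},\qquad m=\lfloor n/\ell\rfloor,\qquad D=\lceil m/\ln n\rceil .
\]
Consider the vectors $\fa=\sum_{j=1}^JQ^{j-1}\mathbf d_j$ with \emph{digits} $\mathbf d_j\in\{0,\dots,Q/2-1\}^\ell$. Write $\fa^{[j]}=\sum_{i\le j}Q^{i-1}\mathbf d_i$. The integer $\|\fa^{[j]}\|^2$ takes at most $\ell Q^{2j}$ values. Hence there is a set $\mathbb A$ of such vectors on which all $J$ norms $\|\fa^{[j]}\|$ are constant, with
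\[
|\mathbb A|\ge(Q/2)^{J\ell}\,\ell^{-J}Q^{-J(J+1)} .
\]
An element of $\mathbb A^m$ consists of $m$ blocks. Their $j$th digits form its \emph{level-$j$ word}, of length $m$ over at most $Q^\ell$ letters. Apply \eqref{Eq.Color} at each level, and keep a largest subset of $\mathbb A^m$ on which all $J$ classes are constant. For two retained elements and any $j$, the level-$j$ words either coincide or differ in at least $D$ blocks.

\textbf{Rate Analysis.}
The number of retained elements is $M\ge|\mathbb A|^m(mQ^\ell)^{-DJ}$. Since $DJ\log(mQ^\ell)=O(n)$,
\begin{equation}
\label{Eq.Rate}
\liminf_{n\to\infty}\frac{\log M}{n\log n}\ge\rho\,\frac{J}{J+3}\Big(1-\frac{J+1}{\ell}\Big).
\end{equation}

\textbf{Encoding.}
A retained element is multiplied by $h$ and padded with zeros to length $n$. All release times are at most $hQ^J=1/Q$, which is below $\Tm$ for large $n$.

\textbf{Decoding.}
Take one block $\fa$ of the tested message, and number its coordinates $1,\dots,\ell$. Define
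\begin{equation}
\label{Eq.Gamma}
\Gamma_j=-\sum_{t=1}^{\ell}\frac{a^{[j]}_t}{Q^j}\;\psi(Y_t-ha_t)\prod_{t'\ne t}\psi'(Y_{t'}-ha_{t'}).
\end{equation}
Then $|\Gamma_j|\le K$, where $K=\ell B^\ell=n^{o(1)}$. Let $\bar\Gamma_j$ be the average of $\Gamma_j$ over the $m$ blocks. The decoder accepts if $\bar\Gamma_j\le2K\epsilon$ for every $j\le J$.

For any codeword and state sequence, the blocks are independent. By Hoeffding's inequality, $\bar\Gamma_j$ deviates from its mean by $K\epsilon$ or more in a given direction with probability at most $e^{-m\epsilon^2/2}$. This tends to zero because $\rho<1/2$.

\textbf{Type I Error.}
If the tested message was sent, then $|\E\Gamma_j|\le K\epsilon$ in each block, by independence and \eqref{Eq.Adm}. The error is at most $Je^{-m\epsilon^2/2}$.

\textbf{Type II Error.}
Suppose that another message was sent, and let $j$ be the highest level at which the two differ. Consider a block with tested vector $\fa$ and sent vector $\fa'$, and put $\fu=h(\fa'-\fa)$. We have $\fa'-\fa=\fa'^{[j]}-\fa^{[j]}$ and $\|\fa'^{[j]}\|=\|\fa^{[j]}\|$. Therefore
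\begin{equation}
\label{Eq.Sphere}
-\sum_{t=1}^\ell\frac{a_t^{[j]}}{Q^j}\,u_t=\frac{\|\fu\|^2}{2hQ^j}.
\end{equation}
Let $g_t=\E_{s_t}\psi'(Z)\in[1,B]$. Since $Y_t-ha_t=u_t+Z_t$, Taylor's formula gives
\[
|\E\psi(u_t+Z_t)-g_tu_t|\le\epsilon+Bu_t^2,\qquad|\E\psi'(u_t+Z_t)-g_t|\le B|u_t| .
\]
Thus the $t$th product in \eqref{Eq.Gamma}, without its weight, has mean $u_t\,g_1\cdots g_\ell$ up to an error of at most $B^\ell(\epsilon+u_t^2+|u_t|\sum_{t'}|u_{t'}|)$. The factor $g_1\cdots g_\ell\ge1$ is the same for every $t$, so \eqref{Eq.Sphere} can be used. The weights lie in $[0,1]$, and we obtain
\begin{equation}
\label{Eq.Mean}
\E\Gamma_j\ge\frac{\|\fu\|^2}{2hQ^j}-K\big(\epsilon+2\|\fu\|^2\big)\ge\frac{\|\fu\|^2}{4hQ^j}-K\epsilon .
\end{equation}
The last step uses $hQ^j\le1/Q\le1/(8K)$, which holds for large $n$.

In at least $D$ blocks the $j$th digits differ. The lower digits change an entry by less than $Q^{j-1}/2$, so $\|\fu\|\ge hQ^{j-1}/2$ in these blocks. There the first term on the right of \eqref{Eq.Mean} is at least $hQ^{j-2}/16\ge Q\epsilon/16$. Consequently,
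\[
\E\bar\Gamma_j\ge\frac{Q\epsilon}{16\ln n}-K\epsilon\ge3K\epsilon
\]
for large $n$, and the error is at most $e^{-m\epsilon^2/2}$. Both error bounds hold for all state sequences. Letting $\ell\to\infty$ and then $J\to\infty$ in \eqref{Eq.Rate} proves Proposition~\ref{Pr.Ach}(i).

\textbf{Codes without Type I Error.}
For fixed tolerances, \eqref{Eq.Tail} and \eqref{Eq.Hit} give $\Pr_s(Z<\delta)\ge e^{-(b+o(1))/\delta}$ uniformly in $s$, where $b=(\lambda_0+\Delta_\lambda)/2$ for $\IG$. Fix $b'>b$, and now put
\[
\delta=b'/\ln n,\qquad Q=\lfloor\Tm/\delta\rfloor,\qquad D=\lceil n/\ln^2n\rceil .
\]
By \eqref{Eq.Color} and the pigeonhole principle, $\{0,\dots,Q-1\}^n$ has a subset with constant coordinate sum, minimum distance at least $D$, and size at least $Q^n(nQ)^{-D-1}=Q^ne^{-o(n)}$. Multiply it by $\delta$ to obtain the codebook. Accept message $i$ if $Y_t\ge c_{i,t}$ for every $t$. The type I error is zero.

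For $j\ne i$, equality of the sums gives $\sum_t(c_{i,t}-c_{j,t})_+\ge D\delta/2$. So at least $D/(2Q)$ coordinates satisfy $c_{j,t}\le c_{i,t}-\delta$. If $\fc_j$ is sent, a delay below $\delta$ in any one of them causes rejection of $i$. The type II error is thus at most
\[
\exp\Big(-\frac{D}{2Q}\,n^{-b/b'-o(1)}\Big)\longrightarrow0 .
\]
Letting $b'\downarrow b$ proves Proposition~\ref{Pr.Ach}(ii).

\subsection{Upper Bound (Converse Proof)}

The error bounds of a code remain valid when the state sequence is random. Hence, for two different messages and any choice of random states for each, the output laws $P_i,P_j$ satisfy
\begin{equation}
\label{Eq.TV}
d_{\rm TV}(P_i,P_j)\ge P_i(\mathbb D_i)-P_j(\mathbb D_i)\ge1-e_1-e_2 .
\end{equation}
Cover $[0,\Tm]^n$ by $\lceil\Tm/\delta\rceil^n$ cubes of side $\delta$. If two inputs in a common cube can always be made to violate \eqref{Eq.TV}, then
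\begin{equation}
\label{Eq.Count}
M_n^*\le\lceil\Tm/\delta\rceil^n .
\end{equation}
The next two lemmas each supply such a $\delta$.

\begin{lemma}[Concealment of a Time Shift]
\label{Lem.Sim}
For each of $\IG$ and $\DM$ there is $c>0$ with the following property. Let $n$ be large, $\Theta_n>0$ and $\delta=c\,\Theta_n/\ln n$. There is a law $P_*$ such that, for every $u\in[0,\delta]$, some random state in $\Sn$ brings the law of $u+Z$ within total variation distance $n^{-2}$ of $P_*$.
\end{lemma}

\begin{lemma}[Resolution in a Known State]
\label{Lem.Known}
For each of $\IG$ and $\DM$ and every $\eta>0$, there is $c>0$ with the following property. Let $n$ be large and let every state be the center of $\Sn$. Then two inputs in a cube of side $c/(\sqrt n\ln n)$ have output laws within total variation distance $\eta$.
\end{lemma}

The proofs are in Appendices~\ref{App.Sim} and~\ref{App.Known}. Apply Lemma~\ref{Lem.Sim} independently in each coordinate, with $u$ the offset from the lower corner of the cube. Each input in the cube then has an output law within $1/n$ of the same translate of $P_*^{\otimes n}$. This contradicts \eqref{Eq.TV} for large $n$, so \eqref{Eq.Count} holds with $\delta=c\,\Theta_n/\ln n$. Lemma~\ref{Lem.Known} with $\eta<1-e_1-e_2$ gives \eqref{Eq.Count} with $\delta=c/(\sqrt n\ln n)$. This proves Proposition~\ref{Pr.Con}(i).

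For part (ii), give every molecule the state $s=(\mu_0,\lambda_0+\Delta_\lambda)$. Let $0<b'<b=(\lambda_0+\Delta_\lambda)/2$ and $\delta=b'/\ln n$. The IG density is positive on $(0,\infty)$. So $e_1=0$ forces $\mathbb D_i$ to contain almost every $\mathbf y$ with $y_t>c_{i,t}$ for all $t$. If another codeword $\fc_j$ lay in the same cube as $\fc_i$, then by \eqref{Eq.Tail} its output would fall in $\mathbb D_i$ with probability at least
\[
1-n\Pr\nolimits_s(Z\le\delta)=1-n^{1-b/b'+o(1)}\longrightarrow1 .
\]
Hence \eqref{Eq.Count} holds for large $n$, and $b'\uparrow b$ completes the proof of Proposition~\ref{Pr.Con}.

\section{Conclusions, Discussions and Research Outlook}
\label{Sec.Con}

Under the worst-case criterion, a positive rate on the $n\log n$ scale requires the release point to be known with polynomial accuracy. The full capacity is reached exactly at accuracy exponent $1/4$. With fixed tolerances the codebook still grows super-exponentially. Where the scale is $n\log\log n$, a decoder that only looks for premature arrivals is optimal to first order. We close with the limits of these results.
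\begin{itemize}
\item \textbf{Role of the States.} In the converse, the state of a molecule is drawn independently from a law that depends only on its release time modulo $\delta$. No coordination between molecules is needed. The bounds involving $\Theta_n$ are not claimed for a state common to all molecules, or for random states independent of the input.
\item \textbf{Finer Asymptotics.} For fixed positive tolerances and $e_1>0$, we have determined $(M_n^*)^{1/n}$ up to a constant factor. That constant is open, as is the leading term of $\log M_n^*$ for tolerances that decay like a power of $\log n$.
\item \textbf{Physical Model.} Molecules are distinguishable and move independently, and the medium has no reflecting walls. We have not treated models without these assumptions.
\end{itemize}

\appendices

\section{Proof of Lemma~\ref{Lem.StatIG}; Statistic for the IG Channel}
\label{App.StatIG}

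It suffices to find $\psi$ with $C^2$ norm at most $n^{o(1)}$, mean $o(n^{-\rho})$, and gain bounded below by a positive constant, uniformly on $\Sn$. A constant multiple then satisfies \eqref{Eq.Adm}.

\emph{Case 1: $\alpha\le\beta$.} Here $\rho<2\beta$, so $\beta>0$, while $\Delta_\mu$ need not be small. We extrapolate the density to $z=0$, where its exponential decay rate does not depend on $\mu$. Let $N=\lceil2\ln n/\ln\ln n\rceil$, so that $C^N=n^{o(1)}$ and $N!=n^{2+o(1)}$. Let $P(z)=((z-1)(2-z))^{N+3}$ on $[1,2]$ and $P=0$ elsewhere. Define a $C^2$ function supported on $[1,2]$ by
\[
G(z)=\frac{P^{(N)}(z)}{Iz},\qquad
I=\int_1^2\frac{P^{(N)}(z)}{z}\,dz=N!\int_1^2\frac{P(z)}{z^{N+1}}\,dz\ge N!\,C^{-N}.
\]
Cauchy's estimate gives $|P^{(N+i)}|\le(N+i)!\,C^N$ for $i=0,1,2$. Hence $G,G',G''$ are bounded by $n^{o(1)}$. We have $\int G=1$, and integration by parts gives $\int G(z)z^j\,dz=0$ for $1\le j\le N$.

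Let $p$ be a polynomial of degree at most two with bounded coefficients. On $[1,2]$, the function $p(z)e^{-\nu z}$ differs from its degree-$N$ Taylor polynomial at $0$ by at most $C^N/N!$. Therefore
\begin{equation}
\label{Eq.Extrap}
\int G(z)p(z)e^{-\nu z}\,dz=p(0)+O(1/n).
\end{equation}
Set $b_0=\lambda_0/2$ and $\psi(z)=-G(z)z^{7/2}e^{b_0/z}$. Use \eqref{Eq.Density}, expand $e^{-(b-b_0)/z}$ to first order, and apply \eqref{Eq.Extrap}:
\[
\E_s\psi(Z)=-A\int G(z)\big(z^2-(b-b_0)z+O(\Delta_\lambda^2)\big)e^{-\nu z}\,dz
=O\big(1/n+n^{o(1)}\Delta_\lambda^2\big).
\]
This is $o(n^{-\rho})$. Next, $f'_{\mu,\lambda}/f_{\mu,\lambda}=b/z^2-3/(2z)-\nu$. Integration by parts gives
\[
\E_s\psi'(Z)=A\int G(z)\Big(b-\frac32z-\nu z^2+O(\Delta_\lambda)\Big)e^{-\nu z}\,dz=Ab+o(1),
\]
and $Ab$ is bounded away from zero.

\emph{Case 2: $\alpha>\beta>0$.} Here $\rho<\alpha+\beta$. Put
\[
\psi_0(z)=z^2-\frac{\mu_0^3}{z}-3\mu_0^2\Big(\frac1{\mu_0}+\frac1{\lambda_0}\Big)(z-\mu_0).
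\]
The IG moments \cite[Ch.~2]{CF89} are $\E Z=\mu$ and
\[
\E Z^2=\mu^2+\frac{\mu^3}{\lambda},\qquad
\E Z^{-1}=\frac1\mu+\frac1\lambda,\qquad
\E Z^{-2}=\frac1{\mu^2}+\frac3{\mu\lambda}+\frac3{\lambda^2}.
\]
They give
\[
\E_s\psi_0(Z)=(\mu-\mu_0)\Big[(\mu^2+\mu\mu_0+\mu_0^2)\Big(\frac1\mu+\frac1\lambda\Big)-3\mu_0^2\Big(\frac1{\mu_0}+\frac1{\lambda_0}\Big)\Big].
\]
The bracket vanishes at the center, so the mean is $O(\Delta_\mu(\Delta_\mu+\Delta_\lambda))=o(n^{-\rho})$. The same moments give $\E_s\psi_0'(Z)=3\mu_0^3/\lambda_0^2+o(1)$.

To bound the function, let $\Lambda=\ln^2n$. Multiply $\psi_0$ by a smooth cutoff that equals $1$ on $[2/\Lambda,\Lambda]$, vanishes outside $[1/\Lambda,2\Lambda]$, and has $C^2$ norm $O(\Lambda^2)$. The product $\psi$ has $C^2$ norm polynomial in $\Lambda$. By \eqref{Eq.Density}, the mean and the gain change by $O(e^{-c\Lambda})$, which is negligible.

\emph{Case 3: $\alpha>\beta=0$.} Here $\rho<\alpha$. The function $\psi_0(z)=z-\mu_0$ has mean $O(\Delta_\mu)$ and gain $1$. Apply the same cutoff. \qed

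\section{Proof of Lemma~\ref{Lem.StatD}; Statistic for a General Medium}
\label{App.StatD}

For $p>0$ let $U_p(s)=\E_se^{-pZ}$. On a fixed ball around $s_0$ that avoids $\mathcal R$, this is a positive $C^2$ solution of $\frac12\nabla^2U+v\cdot\nabla U=pU$. For large $p$, the function $\tilde U(x)=U_p(s_0+x/\sqrt p)$ therefore solves
\[
\tfrac12\nabla^2\tilde U+p^{-1/2}v(s_0+x/\sqrt p)\cdot\nabla\tilde U-\tilde U=0
\]
on the unit ball. The coefficients are bounded in $C^1$ uniformly in $p$. The interior Schauder estimate and Harnack's inequality \cite[Thms.~6.2 and~8.20]{GT} give $\|\nabla\tilde U(0)\|\le C\sup_{\|x\|\le1/4}\tilde U(x)\le C'\tilde U(0)$. In the original variables,
\[
\|\nabla U_p(s_0)\|\le C\sqrt p\;U_p(s_0).
\]
Letting $p\to\infty$ shows that $pU_p(s_0)$, as a function of $p$, is not a linear combination of $U_p(s_0)$ and the components of $\nabla U_p(s_0)$. So every linear functional that vanishes on all the vectors
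\[
\mathbf w_p=\big(U_p(s_0),\nabla U_p(s_0),pU_p(s_0)\big)\in\R^{k+2}
\]
also vanishes on $(0,\mathbf 0,1)$. Hence some finite combination $\sum_i\kappa_i\mathbf w_{p_i}$ equals $(0,\mathbf 0,-2)$.

Let $\psi(z)=\sum_i\kappa_ie^{-p_iz}$ for $z\ge0$, extended to $\R$ with bounded $C^2$ norm. The function $s\mapsto\E_s\psi(Z)=\sum_i\kappa_iU_{p_i}(s)$ vanishes at $s_0$ together with its gradient. On $\Sn$ it is therefore $O(\Delta^2)=o(n^{-\rho})$. Finally, $\E_s\psi'(Z)=2+O(\Delta)$, and $\Delta\to0$ because $\gamma>0$. \qed

\section{Proof of Lemma~\ref{Lem.Sim}; Concealment of a Time Shift}
\label{App.Sim}

\subsection{General Medium}
Let $P_*$ be the law of $Z$ in state $s_0$, and let $\delta=\Delta^2/(24k\ln n)$. Run a molecule from $s_0$ for time $u\le\delta$. By \eqref{Eq.Exit}, it stays in $\Sn$ throughout, except with probability $2kn^{-3}\le n^{-2}$. Take the random state to be $S_u$ if it stays, and $s_0$ otherwise. In the first case the molecule has not yet been absorbed, and by the Markov property its remaining travel time is a delay in state $S_u$. This couples $u+Z$ with $P_*$ as required.

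\subsection{A Gaussian Mixture Identity}
Let $\varphi_q(x)=(2\pi q)^{-1/2}e^{-x^2/(2q)}$. For $\xi,\eta>0$,
\begin{equation}
\label{Eq.IGform}
f_{\xi/\eta,\,\xi^2}(z)=\frac{\xi}{z}\,\varphi_z(\xi-\eta z).
\end{equation}
For functions $m(z)$ and $q(z)>0$ and a number $\theta$, define the function
\[
\Phi[m,q,\theta]=\frac{\varphi_q(m)}{q}\Big(\frac{mq'}{2}-m'q+\theta m\Big).
\]
This construction commutes with translation in $z$, and for $\zeta>0$,
\begin{equation}
\label{Eq.Scale}
\Phi[\zeta m,\zeta^2q,\zeta^2\theta]=\Phi[m,q,\theta].
\end{equation}
Let $(\Xi,H,V)$ be jointly Gaussian with $\E V=0$, $\Cov(V,\Xi)=0$ and $\Cov(V,H)=1$. Put
\[
m(z)=\E(\Xi-zH),\qquad q(z)=z+\Var(\Xi-zH),\qquad\omega=\Xi+(\theta-\tfrac12)V .
\]
We claim that
\begin{equation}
\label{Eq.Identity}
z^{-1}\,\E\big[\omega\,\varphi_z(\Xi-zH)\big]=\Phi[m,q,\theta](z),\qquad z>0 .
\end{equation}
Indeed, Gaussian convolution and integration by parts give
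\[
\E\big[\omega\,\varphi_z(\Xi-zH)\big]=\varphi_q(m)\Big(\E\omega-\frac mq\Cov(\omega,\Xi-zH)\Big).
\]
Here $\E\omega=m-zm'$ and
\[
\Cov(\omega,\Xi-zH)=\Var\Xi-z\Cov(\Xi,H)-(\theta-\tfrac12)z=q-\tfrac12zq'-\theta z .
\]
Substitution proves \eqref{Eq.Identity}.

\subsection{IG Channel}
We represent each translate of one function as a Gaussian mixture, and use the free scale in \eqref{Eq.Scale} to keep the mixture near the line $\mu=\mu_0$. For a small constant $\kappa\in(0,1]$, put
\[
w=\frac{\min\{\Delta_\mu,\Delta_\lambda\}}{\Delta_\lambda},\qquad r=\sqrt{1-w^2},\qquad
\tau=\frac{\kappa\Delta_\lambda}{\sqrt{\ln n}},\qquad\delta=\tau^2w=\frac{\kappa^2\Theta_n}{\ln n}.
\]
Note that $\tau\to0$. The implied constants below do not depend on $\kappa$, $u$ or $n$. With $\eta_0=\sqrt{\lambda_0}/\mu_0$, define for $y\ge0$
\[
m_0(y)=\eta_0(\mu_0-y),\qquad q_0(y)=y+\tau^2(\mu_0^2-2r\mu_0y+y^2),\qquad g=\Phi[m_0,q_0,\tfrac12].
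\]
Fix $u\in[0,\delta]$. Then $q_0(u)=\tau^2\mu_0^2+O(\tau^2w)$, so $\sqrt{q_0(u)}=\tau\mu_0+O(\tau w)$. Define $\zeta>0$ by
\[
\zeta^{-2}=q_0'(u)+2r\tau\sqrt{q_0(u)}=1+O(\tau^2w).
\]
For independent standard normal variables $N_1,N_2$, let
\[
\Xi=\zeta m_0(u)+\zeta\sqrt{q_0(u)}\,N_1,\qquad
H=\zeta\eta_0+\zeta\tau(rN_1+wN_2),\qquad V=\frac{N_2}{\zeta\tau w}.
\]
Then $\E(\Xi-zH)=\zeta m_0(u+z)$. By the choice of $\zeta$,
\[
z+\Var(\Xi-zH)=\zeta^2\big(q_0(u)+q_0'(u)z+\tau^2z^2\big)=\zeta^2q_0(u+z).
\]
Taking $\theta=\zeta^2/2$ in \eqref{Eq.Identity} and using \eqref{Eq.Scale}, we obtain the exact representation
\begin{equation}
\label{Eq.Rep}
g(u+z)=z^{-1}\,\E\big[\omega\,\varphi_z(\Xi-zH)\big],\qquad\omega=\Xi+\tfrac12(\zeta^2-1)V .
\end{equation}

It remains to restrict this mixture to $\Sn$. Write $N_*=1+|N_1|+|N_2|$. Each of $\Xi-\sqrt{\lambda_0}$, $H-\eta_0$ and $\omega-\Xi$ is $O(\tau N_*)$. Since $1-r\le w$, we also have
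\[
\Xi-\mu_0H=\zeta\Big(-\eta_0u+\big(\sqrt{q_0(u)}-r\tau\mu_0\big)N_1-\mu_0\tau wN_2\Big)=O(\tau wN_*).
\]
On the event $\mathcal E=\{|N_1|,|N_2|\le5\sqrt{\ln n}\}$ we have $\tau N_*\le11\kappa\Delta_\lambda$. For small $\kappa$, it follows that on $\mathcal E$ both $\Xi$ and $H$ are positive and
\[
|\Xi^2-\lambda_0|\le\Delta_\lambda,\qquad|\Xi/H-\mu_0|\le w\Delta_\lambda\le\Delta_\mu,\qquad\tfrac12\le\omega/\Xi\le2 .
\]
Therefore
\[
p_u(z)=\E\Big[\mathbf 1_{\mathcal E}\,\frac\omega\Xi\,f_{\Xi/H,\,\Xi^2}(z)\Big]
\]
is a positive mixture of IG densities with states in $\Sn$, and its total mass lies in $[1/4,2]$. We have $\Pr(\mathcal E^c)\le4n^{-12}$, $\E\omega^2=O(1)$ and $\varphi_z\le z^{-1/2}$. Hence \eqref{Eq.IGform}, \eqref{Eq.Rep} and the Cauchy--Schwarz inequality give
\[
|p_u(z)-g(u+z)|\le Cn^{-6}z^{-3/2}.
\]
Apply this for the given $u$ and for $u=0$. The integral of $|p_u(y-u)-p_0(y)|$ over $y\ge u+1/n$ is then $O(n^{-5})$.

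On $y<u+1/n$, each of the two functions has mass at most $2\sup_s\Pr_s(Z<\delta+1/n)$. For large $n$ we have $\delta+1/n\le C\kappa^2/\ln n$. So, by \eqref{Eq.Tail}, this mass is $O(n^{-3})$ if $\kappa$ is small. Altogether, $\|p_u(\cdot-u)-p_0\|_{L^1}=O(n^{-3})$. Normalizing both functions increases this bound by at most a constant factor. The lemma follows, with $P_*$ the normalization of $p_0$. \qed

\section{Proof of Lemma~\ref{Lem.Known}; Resolution in a Known State}
\label{App.Known}

A fixed IG law is a special case of $\DM$, so it suffices to treat $\DM$. Let $S$ start at $s_0$ and continue without absorption. By \eqref{Eq.Exit}, we can choose $\tau=c_0/\ln n$ so that $S$ avoids $\mathcal R$ up to time $2\tau$, except with probability $n^{-2}$. We claim that, for some $c_1\in(0,1)$,
\begin{equation}
\label{Eq.Chi}
\chi^2\big(\operatorname{Law}(S_{\tau+u})\,\|\,\operatorname{Law}(S_\tau)\big)\le Cu^2/\tau^2,\qquad0\le u\le c_1\tau .
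\end{equation}

We use coupling by change of measure; see \cite{W13} for this method. For $y\in\R^k$ and $0\le r\le\tau$, put
\[
\theta_r=\frac y\tau+v\big(S_r+(1-r/\tau)y\big)-v(S_r),\qquad
L^y_r=\exp\Big(\int_0^r\theta\cdot dW-\frac12\int_0^r\|\theta\|^2\Big).
\]
By Girsanov's theorem, under the measure with density $L^y_\tau$, the process $S_r+(1-r/\tau)y$ is the diffusion started at $s_0+y$. At time $\tau$ it equals $S_\tau$.

We have $\|\theta_r\|\le C\|y\|/\tau$, so $\E(L_r^y-1)^2\le e^{C\|y\|^2/\tau}-1$. Also $\theta_r=F_ry+O(\|y\|^2)$, where the adapted matrix $F_r$ does not depend on $y$ and has norm at most $C/\tau$. From $dL^y_r=L^y_r\,\theta_r\cdot dW_r$ and the It\^o isometry,
\[
\Big\|L_\tau^y-1-\int_0^\tau(F_ry)\cdot dW_r\Big\|_{L^2}\le\frac{C\|y\|^2}{\tau}\,e^{C\|y\|^2/\tau}.
\]
Let $\bar L$ be the average of $L^y_\tau$ over an independent $y$ distributed as $S_u-s_0$. This $y$ is a Gaussian vector of covariance $u$ times the identity, plus a term of norm at most $Cu$. Hence $\|\E y\|\le Cu$ and, for small $c_1$, $\E\|y\|^2e^{C\|y\|^2/\tau}\le C'u$. The stochastic integral is linear in $y$, so its average has $L^2$ norm at most $Cu/\sqrt\tau$. Thus $\|\bar L-1\|_{L^2}\le Cu/\tau$. By the Markov property, $\E[\bar L\mid S_\tau]$ is the likelihood ratio in \eqref{Eq.Chi}, and Jensen's inequality proves the claim.

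Now take a cube of side $c_2\tau/\sqrt n$ with upper corner $\bar{\mathbf x}$, and an input $\mathbf x$ in it. At time $\bar x_t+\tau$, molecule $t$ has traveled for time $\tau+u_t$, where $0\le u_t\le c_2\tau/\sqrt n$. Replace each $Y_t$ by the first hitting time after $\bar x_t+\tau$. This changes the output with probability at most $1/n$. The new output is obtained from the $n$ positions at these times by a kernel that does not depend on $\mathbf x$.

By \eqref{Eq.Chi} and independence, the joint law of the positions has $\chi^2$ divergence at most $e^{Cc_2^2}-1$ from $\operatorname{Law}(S_\tau)^{\otimes n}$. Since $d_{\rm TV}\le\frac12\sqrt{\chi^2}$, any two inputs in the cube have output laws within total variation distance
\[
\sqrt{e^{Cc_2^2}-1}+2/n .
\]
This is below $\eta$ for small $c_2$ and large $n$. \qed

\begin{thebibliography}{99}
\bibitem{S48} C.~E. Shannon, ``A mathematical theory of communication,'' \emph{Bell Syst. Tech. J.}, vol.~27, pp.~379--423 and 623--656, 1948.
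\bibitem{AD89} R.~Ahlswede and G.~Dueck, ``Identification via channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~1, pp.~15--29, 1989.
\bibitem{SPBD22} M.~J. Salariseddigh, U.~Pereg, H.~Boche, and C.~Deppe, ``Deterministic identification over channels with power constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~1, pp.~1--24, 2022.
\bibitem{CDBW25} P.~Colomer, C.~Deppe, H.~Boche, and A.~Winter, ``Deterministic identification over channels with finite output: A dimensional perspective on superlinear rates,'' \emph{IEEE Trans. Inf. Theory}, 2025, arXiv:2402.09117.
\bibitem{Galaxy} H.~Boche, C.~Deppe, S.~Mahmoodi, and G.~Omidi, ``Galaxy codes: Advancing achievability for deterministic identification via Gaussian channels,'' preprint, 2025.
\bibitem{CDBW26a} P.~Colomer, C.~Deppe, H.~Boche, and A.~Winter, ``Optimal codes for deterministic identification over Gaussian channels: Closing the capacity gap,'' arXiv:2604.11782, 2026.
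\bibitem{HB26} J.~E.~W. Huffmann and H.~Boche, ``Deterministic identification over additive Gaussian channels,'' arXiv:2608.27243, 2026.
\bibitem{CDBW26b} P.~Colomer, C.~Deppe, H.~Boche, and A.~Winter, ``Deterministic identification for Bernoulli channels and related channels with continuous input,'' arXiv:2605.05168, 2026.
\bibitem{Li22} Y.~Li, X.~Wang, H.~Zhang, J.~Wang, W.~Tong, G.~Yan, and Z.~Ma, ``Deterministic identification over channels without CSI,'' arXiv:2205.06523, 2022.
\bibitem{VDB24} I.~Vorobyev, C.~Deppe, and H.~Boche, ``Deterministic identification codes for fading channels,'' arXiv:2404.02723, 2024.
\bibitem{AC99} R.~Ahlswede and N.~Cai, ``Identification without randomization,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~7, pp.~2636--2642, 1999.
\bibitem{SEA12} K.~V. Srinivas, A.~W. Eckford, and R.~S. Adve, ``Molecular communication in fluid media: The additive inverse Gaussian noise channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~7, pp.~4678--4692, 2012.
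\bibitem{SD26} M.~J. Salariseddigh and C.~Deppe, ``Identification for inverse Gaussian channels,'' arXiv:2605.06103, 2026.
\bibitem{WSL83} G.~H. Weiss, K.~E. Shuler, and K.~Lindenberg, ``Order statistics for first passage times in diffusion processes,'' \emph{J. Stat. Phys.}, vol.~31, pp.~255--278, 1983.
\bibitem{B46} F.~A. Behrend, ``On sets of integers which contain no three terms in arithmetical progression,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~32, pp.~331--332, 1946.
\bibitem{CF89} R.~S. Chhikara and J.~L. Folks, \emph{The Inverse Gaussian Distribution: Theory, Methodology, and Applications}. Marcel Dekker, 1989.
\bibitem{GT} D.~Gilbarg and N.~S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd~ed. Springer, 1983.
\bibitem{W13} F.-Y. Wang, \emph{Harnack Inequalities for Stochastic Partial Differential Equations}. Springer, 2013.
\end{thebibliography}
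\end{document}
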